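# On a Simpler Proof of the Dimension Bound for Embedding-Based Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrievers are expected to return many different sets of documents from one fixed index. Weller et al. (2026) showed that the embedding dimension $d$ limits this ability: if every $k$-subset of $n$ documents can be returned with margin $\gamma$, then $\binom nk\le(1+1/\gamma)^d$. Their proof first shows that any two queries are far apart and then compares volumes. In this work, we show that the first stage can be removed. A random query returns each $k$-subset with probability at least $(1+1/\gamma)^{-d}$, and these probabilities sum to at most one. This gives a three-sentence proof with the same hypotheses and the same constant. We then allow the random query a few corrections and obtain a short, self-contained proof of the asymptotically sharper bound of Bangachev et al. (2026).

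## 1 Introduction

Much of modern information retrieval represents each document and each query by a single vector and ranks documents by inner product. The document vectors are computed once, while the queries vary freely. As queries come to include instructions and logical conditions, the same index is asked to produce more and more distinct top-$k$ sets.

Weller et al. (2026) made the cost of this precise. Their main theorem states that returning **all** $k$-subsets with a fixed score margin forces the dimension to grow at least in proportion to $\log\binom nk$. Their proof is already short, and it is the simplest one we know of. It compares the queries of two different sets, derives a lower bound on the distance between them, and finishes by sphere packing.

Instead of asking how far apart two queries must be, we ask **what a random query retrieves**. This question can be answered for one set at a time. Different sets never have to be compared, because a query has only one answer.

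Overall, we provide: (1) a proof of the full theorem with no pairwise separation estimate, and (2) an extension of that proof which recovers the sharper bound of Bangachev et al. (2026) with an explicit constant. The first is our main result and does not depend on the second.

## 2 Related Work

### 2.1 Dimension Bounds for Retrieval

When no margin is required, dimension $2k$ suffices for inner-product retrieval of all $k$-subsets, whatever the corpus size (see Wang et al., 2026, and the earlier sign-rank construction of Alon et al., 1985). With a margin, the bound of Weller et al. (2026) restores the dependence on $n$.

Bangachev et al. (2026) sharpened this bound by a factor of order $\log k$ when $\gamma$ is of order $1/\sqrt k$. Their proof uses a family of sets with small intersections (Foucart et al., 2010), a norm estimate for signed sums of document vectors, a random choice of signs, and a packing bound. Their statement has an unspecified constant, so it does not give the exact inequality of Weller et al. In contrast, our argument yields both results and constructs no auxiliary set family.

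### 2.2 Margins, Volumes, and Mistake Bounds

Our ingredients are classical. It is well known that a margin protects a prediction from small perturbations, and Wu et al. (2022) and Bangachev et al. (2026) use this fact in retrieval. Grivas et al. (2024) study balls contained in the decision regions of multi-label classifiers. The ratio of two ball volumes is the standard tool for packing bounds (Vershynin, 2018), and **the balls in our main proof are those of Weller et al.** Reading such a ratio as the chance that a random point nearly matches a good one also appears in Blum and Kalai's (1999) analysis of universal portfolios.

Section 4 additionally uses the perceptron convergence argument (Novikoff, 1962), in the decreasing-distance form of the relaxation method (Motzkin and Schoenberg, 1954). The idea of counting the behaviors of linear predictors through a mistake bound is taken from Zhang (2002). Our contribution is to combine these ideas so that the separation estimates in the earlier retrieval proofs become unnecessary.

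## 3 Representational Capacity from a Random Query

In this section we state the theorem of Weller et al. and prove it using only the triangle inequality, Cauchy–Schwarz, and the fact that scaling by $t$ multiplies volume in $\mathbb R^d$ by $t^d$.

**Setup.** The documents are unit vectors $v_1,\dots,v_n\in\mathbb R^d$. A vector $x\in\mathbb R^d$ gives document $i$ the *score* $\langle x,v_i\rangle$. For $\gamma>0$, call a $k$-subset $S\subseteq[n]$ *realized with margin $\gamma$* when some unit vector $u_S$ satisfies

$$
\langle u_S,v_i\rangle\ \ge\ \langle u_S,v_j\rangle+2\gamma\qquad\text{for all } i\in S,\ j\notin S. \tag{1}
$$

We say that $x$ *retrieves* $S$ if it scores every document in $S$ strictly above every document outside $S$. A vector retrieves at most one $k$-subset, namely its $k$ highest-scoring documents. We write $B(c,r)$ for the open ball with center $c$ and radius $r$. Logarithms are natural.

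**Theorem 1 (Dimension lower bound; Weller et al., 2026).** *Let $1\le k<n$. If all $k$-subsets of $[n]$ are realized with margin $\gamma$, then*

$$
\binom nk\le\Bigl(1+\frac1\gamma\Bigr)^d,\qquad\text{equivalently}\qquad d\ \ge\ \frac{\log\binom nk}{\log(1+1/\gamma)}. \tag{2}
$$

*Proof.* For each $S$, a uniformly random $x\in B(0,1+\gamma)$ lands in the ball $B(u_S,\gamma)\subseteq B(0,1+\gamma)$ with probability $\bigl(\frac{\gamma}{1+\gamma}\bigr)^d$. When it does, replacing $u_S$ by $x$ moves every score by at most $\|x-u_S\|<\gamma$ (Cauchy–Schwarz), which cannot close the gap $2\gamma$ in (1), so $x$ retrieves $S$. Since $x$ retrieves at most one $k$-subset, $\binom nk\bigl(\frac{\gamma}{1+\gamma}\bigr)^d\le1$. ∎

| Step in the proof of Weller et al. | In the proof above |
|---|---|
| Take two sets $S\ne T$ and choose $i\in S\setminus T$, $j\in T\setminus S$ | Removed |
| Apply (1) to both sets and add, giving $\langle u_S-u_T,v_i-v_j\rangle\ge4\gamma$ | Removed; (1) is used as it stands |
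| Apply Cauchy–Schwarz | Kept, for a single score |
| Bound $\lVert v_i-v_j\rVert$ and deduce $\lVert u_S-u_T\rVert\ge2\gamma$ | Removed |
| Convert separation into disjointness of balls | Replaced by uniqueness of the retrieved set |
| Compare a small ball with an enclosing ball | Kept |

*Table 1: The two proofs, step by step. No estimate in the new proof involves two target sets.*

### 3.1 Implications

**Numerical instantiation.** What $x$ retrieves depends only on its direction, which is uniformly distributed. For $\gamma=0.1$, a random unit query therefore returns each realized set with probability at least $11^{-d}$. A corpus of 100 documents has 4950 pairs and $11^3=1331$, so realizing every pair requires $d\ge4$. This agrees with the value tabulated by Weller et al.

**Consequences.** The first two sentences of the proof concern only the set $S$. They give a necessary condition for an individual set in a fixed index: **if a random unit query returns $S$ with probability below $(1+1/\gamma)^{-d}$, then no query realizes $S$ with margin $\gamma$.** Likewise, when only some $k$-subsets are realized, their number is at most $(1+1/\gamma)^d$.

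## 4 Connection to the Sharper Bound: Correcting the Query

Having removed the separation estimate, we show that the same approach reaches a bound which that estimate cannot give.

To see the obstacle, take a maximal $2\gamma$-separated subset of the unit ball of $\mathbb R^{d-1}$. The balls of radius $2\gamma$ around its points cover the unit ball, so it has at least $(2\gamma)^{-(d-1)}$ points. Lifting these points to a hemisphere in $\mathbb R^d$ preserves their separation. Thus $2\gamma$-separation of the queries cannot by itself improve the denominator in (2) beyond order $\log(1/\gamma)$ for small $\gamma$.

A random query, however, is still useful when it lands farther than $\gamma$ from $u_S$. We can correct it by adding a relevant document and subtracting an irrelevant one, as in relevance feedback (Rocchio, 1971).

**Theorem 2 (Bound with $m$ corrections).** *Let $1\le k<n$, and let $N$ be the number of $k$-subsets realized with margin $\gamma$. For every integer $m\ge0$,*

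$$
N\ \le\ \binom{n+m}{m}^{2}\Bigl(1+\frac1{\gamma\sqrt{m+1}}\Bigr)^d. \tag{3}
$$

Setting $m=0$ gives Theorem 1.

*Proof.* A *correction* adds $\frac\gamma2(v_i-v_j)$ to a vector, for some $i,j\in[n]$. Say that $x$ *reaches* $S$ if at most $m$ corrections turn $x$ into a vector that retrieves $S$. Given $x$, the corrected vector depends only on the multiset of added documents and the multiset of subtracted documents. There are $\binom{n+m}{m}$ multisets of size at most $m$ from $[n]$. Hence each $x$ reaches at most $\binom{n+m}{m}^2$ of the $k$-subsets.

Let $S$ be realized, and suppose that a vector $y$ does not retrieve $S$. Then there are $i\in S$ and $j\notin S$ for which $w=(v_i-v_j)/2$ satisfies $\langle y,w\rangle\le0$. We have $\|w\|\le1$, and $\langle u_S,w\rangle\ge\gamma$ by (1). The correction $y\mapsto y+\gamma w$ therefore gives

$$
\|y+\gamma w-u_S\|^2=\|y-u_S\|^2+2\gamma\langle y-u_S,w\rangle+\gamma^2\|w\|^2\ \le\ \|y-u_S\|^2-\gamma^2 .
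$$

Put $r=\gamma\sqrt{m+1}$. Every $x\in B(u_S,r)$ reaches $S$, since otherwise $m+1$ such corrections would make the squared distance to $u_S$ negative.

A uniformly random $x\in B(0,1+r)$ thus reaches each realized set with probability at least $\bigl(\frac r{1+r}\bigr)^d$. Taking the expected number of sets reached gives $N\bigl(\frac r{1+r}\bigr)^d\le\binom{n+m}{m}^2$, which is (3). ∎

**Corollary 3.** *Let $k\ge1$ and $n\ge2k$. If all $k$-subsets are realized with margin $\gamma$, then*

$$
d\ \ge\ \frac{k\log(n/k)}{8\log\bigl(1+4/(\gamma\sqrt k)\bigr)}.
$$

*Proof.* Put $\rho=n/k\ge2$, $t=k/16$ and $m=\lfloor t\rfloor$, so that $\sqrt{m+1}>\sqrt k/4$. The binomial theorem gives $\binom{n+m}{m}t^mn^n\le(n+t)^{n+m}$, and so

$$
\binom{n+m}{m}\le\Bigl(1+\frac nt\Bigr)^m\Bigl(1+\frac tn\Bigr)^n\le\bigl(e(1+16\rho)\bigr)^t\le(64\rho)^t\le\rho^{7t}.
$$

Since $\binom nk\ge\rho^k$, Theorem 2 yields $\rho^k\le\rho^{7k/8}\bigl(1+4/(\gamma\sqrt k)\bigr)^d$. Taking logarithms finishes the proof. ∎

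**Consequences.** Bangachev et al. (2026, Theorem 1.5) assume that $n\ge3k$, that relevant documents score at least $\gamma$, and that irrelevant documents score at most $-\gamma$. They conclude that

$$
d\ \ge\ C\,\frac{k\log(n/k)}{\log\bigl(1+2/(\gamma\sqrt k)\bigr)}
$$

for a universal constant $C>0$. Their hypothesis implies (1), and $1+4z\le(1+2z)^2$. Corollary 3 therefore recovers their theorem with $C=1/16$.

## 5 Conclusion

We gave a three-sentence proof of the dimension lower bound for top-$k$ retrieval with a margin. Every realized set is the answer to at least a $(1+1/\gamma)^{-d}$ fraction of all queries, so there can be at most $(1+1/\gamma)^d$ such sets. Allowing a few corrections to the query turns the same argument into a proof of the sharper $\gamma\sqrt k$ bound.

## Limitations

The original proof is short, so the saving for Theorem 1 is modest in absolute terms: we remove its separation stage and keep its volume comparison. Some estimate of that strength is needed in any proof. Indeed, with $k=1$, $\gamma=1/4$ and $u_{\{i\}}=v_i$, the theorem already says that at most $5^d$ unit vectors can have pairwise angles of at least $60^\circ$. We have not optimized the constants in Corollary 3, and it does not improve the asymptotic bound of Bangachev et al.
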